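# Distribution-aware Sub-model Extraction Can Beat the Full Model: A Statistical Query Separation on Clustered Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sub-model extraction lets small devices train a large federated model, and it is usually treated as an approximation of full-model training. We show that extraction by activation, the rule of FedDSE, can be superpolynomially more powerful than gradient training of the full model on the pooled data. We consider $K$ labeled clusters with nearly orthogonal centers and a margin. Each client holds a constant number of clusters in equal shares, and no cluster or pair of clusters is unusually common. We run FedDSE on a two-layer softplus network with fixed biases and output weights, small random initialization, one local step and prescribed step sizes. After two rounds, a global model with $O(K\log K)$ neurons classifies all clusters accurately, although each client trains only $O(\log K)$ neurons. On instances of the same problem in dimension $d\ge K^8$, any statistical query algorithm for the pooled distribution needs tolerance $d^{-\Omega(\log K)}$ or $\exp(d^{\Omega(1)})$ queries to beat random guessing. This bound covers the full model and all predetermined masks, for any architecture, when clients take one local step and the server sees perturbed averages over large groups. It does not cover several local steps.

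## KEYWORDS

Federated learning; Sub-model extraction; Neuron competition; Statistical queries

## 1 INTRODUCTION

Many devices in federated learning lack the memory to train the server's model, so each client trains only a subset of the neurons. Most methods choose this subset by a predetermined rule, which may be random [2], ordered [3, 4] or rolling [5]. FedDSE [1] lets each client keep the neurons that its own data activate most. Its authors observe that clients with different distributions activate different neurons, and they argue that predetermined rules make such clients compete.

Their analysis leaves open how much this competition costs. It also does not show that extraction by activation removes it when training starts from random weights. Their convergence bound treats pruning as an error that vanishes as the sub-model grows, which suggests that the best an extraction rule can do is to match the full model.

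This paper shows that an extraction rule can do much better. In full-model training every client updates every neuron, and the useful parts of these updates can cancel almost exactly. Selection by activation depends on a client's whole distribution. It sorts the clients before their gradients are averaged, and so it uses information that pooling destroys.

Our upper bounds concern a two-layer softplus network whose first-layer weights are trained from a small random initialization, with one local step and prescribed step sizes. Our contributions are:

- **Competition can have superpolynomial cost.** We construct $K$ separated clusters on which statistical queries to the pooled data cannot efficiently beat random guessing (Theorem 1). This covers the full model and all predetermined masks, with one local step and perturbed averages over large groups (Proposition 2).
- **One round suffices at polynomial width.** If the clusters have incoherent centers and a margin, and each cluster held by a client has constant weight there, FedDSE learns them with logarithmic sub-models. The overlaps between clients are arbitrary (Theorem 3).
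- **Two rounds suffice at nearly linear width.** For nearly orthogonal centers and balanced overlaps, global width $O(K\log K)$ and client width $O(\log K)$ are enough. Every cluster obtains a neuron that is selected by exactly the clients holding it (Theorem 4). This applies to the hard instances and gives the separation (Corollary 5).

## 2 RELATED WORKS

### 2.1 Theory of sub-model training

Existing analyses prove convergence up to an error caused by masking, or convergence under assumptions on the masks [1, 6, 7, 8]. Deng et al. [8] also show that masking can improve stability. To our knowledge, no earlier result shows that an extraction rule makes efficiently learnable a problem that is hard for pooled gradient training.

Heterogeneity is known to help by other routes. It weakens the separation needed for federated clustering [9], and it lets local steps learn a shared linear representation [10]. We use one local step, so the extraction rule is the only source of the gain.

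### 2.2 Specialization and hardness

Chen et al. [11] and Kawata et al. [12] show that mixtures of experts can exploit clusters where a particular dense network fails. Their routers act on single examples of the pooled data. Our lower bound holds for every architecture, including such routers. Our analysis of a few large steps follows [13].

Thresholding has also been analyzed for dictionary recovery [14, 15]. The closest result to Theorem 4 is that of Christie et al. [15], who recover all atoms from a coupon-collector number of independent random starts. Their frequency separation lemma is an analogue of our Lemma 5. It treats each start separately and averages over all supports. In FedDSE the neurons are coupled through each client's capacity and the updates carry label signs. We also assume only bounds on how often single clusters and pairs occur, as in [16].

Theorem 1 uses the hidden-subspace method of [17, 18], and [18] already gives quasi-polynomial lower bounds for unlabeled separated mixtures. Those centers lie in a subspace of low dimension. We need labels and nearly orthogonal centers, so we give a different construction.

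## 3 PRELIMINARIES

Fix integers $s,C\ge2$ and a number $\kappa\ge1$. Constants may depend on these three parameters. Asymptotics refer to $K\to\infty$, and "with high probability" means with probability $1-o(1)$.

**Data.** There are $K$ clusters. Cluster $j$ has a label $y_j\in[C]$ and a distribution $\mathbb D_j$ on $\mathbb R^d$.

**Assumption 1.** *The mean $u_j$ of $\mathbb D_j$ is a unit vector, and $\mathbb E_{\mathbb D_j}\langle e,x\rangle^2\le K$ for every unit vector $e$.*

The *coherence* is $\mu=\max_{j\ne l}|\langle u_j,u_l\rangle|$. Put $\rho=1/(10s)$. A sample $x$ of cluster $j$ is *clean* if

$$\langle u_j,x\rangle\ge\tfrac12,\qquad \langle u_l,x\rangle\ge-\rho\ \text{ for all } l,\qquad \langle u_l,x\rangle\le\rho\ \text{ whenever } y_l\ne y_j. \tag{1}$$

Let $\varepsilon_j$ be the probability that $x\sim\mathbb D_j$ is not clean. By a margin we mean that these probabilities are small. For example, $\varepsilon_j\le2/K^2$ if $\mathbb D_j=\mathcal N(u_j,vI)$, $\mu\le\rho/2$ and $v\le\rho^2/(24\log K)$. The noise is otherwise arbitrary.

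**Clients.** Client $n$ holds the mixture $\sum_j\pi_{nj}\mathbb D_j$, in which every nonzero weight is at least $1/s$. We write $S_n$ for its set of clusters and $\bar u_n=\sum_j\pi_{nj}u_j$ for its mean. Clients see labels but not cluster indices. Client $n$ can train $k_n$ neurons, where $k\le k_n\le\kappa k$. Each round uses a cohort of $N$ clients, chosen independently of the initialization.

**Network.** Let $\sigma(t)=\log(1+e^t)$. The global model has $m\ge K$ hidden neurons and logits

$$f_c(x)=\sum_{i:\,o_i=c}h_i(x),\qquad h_i(x)=\sigma(\langle w_i,x\rangle-b).$$

The output classes $o_i$ are independent and uniform in $[C]$. Only the weights $w_i$ are trained. A sub-model keeps a subset of the neurons and is trained with the cross-entropy loss. All errors are measured for the *entire* global model, which predicts $\arg\max_cf_c(x)$.

## 4 CHALLENGES AND MOTIVATIONS

### 4.1 Pooling can hide the clusters

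A *statistical query* [19] is a function $\phi(x,y)$ with values in $[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of its expectation. In this section the pooled distribution is the uniform mixture of the $K$ labeled clusters.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $C=2$, let $K$ be even and large, and let $d\ge K^8$. There is a finite family of instances that satisfy Assumption 1, with $\mu\le3/K$ and $\frac1K\sum_j\varepsilon_j=O(1/K)$, such that the following holds. Let a possibly randomized algorithm make at most $\exp(d^{1/4})$ queries of tolerance $d^{-c\log K}$ to the pooled distribution of a uniformly random instance. With high probability, there are valid answers for which its classifier has error at least $\frac12-d^{-c\log K}$.*

The proof is in Appendix A.

### 4.2 Predetermined rules see only the pooled data

In each round of a *predetermined scheme*, the server uses its earlier observations to choose any model, any loss and $N$ masks. The masks go to fresh independent clients, each holding a uniformly random set of $s$ clusters in equal shares. Each client computes one gradient of its sub-model, with per-example entries bounded in absolute value by $G$. For every parameter trained by at least $n_0$ clients, the server observes their average gradient with an error of at most $\tau$. It observes nothing else.

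This includes the one-step versions of the rules in [2–5], and masks that the server computes from the weights [7]. With all-ones masks it is full-model training.

**Proposition 2.** *Suppose that the number of rounds, the number of parameters, $G$ and $1/\tau$ are bounded by a fixed polynomial in $d$, and that $n_0\ge dG^2/\tau^2$. On a random instance from Theorem 1, with high probability there are admissible errors for which a predetermined scheme outputs a classifier with error $\frac12-o(1)$ or more.*

The proof is in Appendix A.4. More memory on the devices does not avoid this obstacle, since the bound includes the full model.

## 5 THE TRAINING PROCEDURE

We analyze FedDSE with one local step and temperature zero.

> **Algorithm 1: one round of FedDSE**
>
> **Input:** weights $w_1,\dots,w_m$, learning rate $\eta$, tolerance $\tau$, minimum group size $n_0\ge1$.
>
> 1. Each client $n$ computes the mean activation of every neuron on its data, with error at most $\tau$.
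> 2. It keeps the $k_n$ neurons with the largest values.
> 3. It computes the gradient $g_{in}$ of its sub-model's loss with respect to each kept $w_i$.
> 4. Let $N_i$ be the set of clients that kept neuron $i$. If $|N_i|\ge n_0$, the server sets
> $$w_i\leftarrow w_i-\eta\Big(\frac1{|N_i|}\sum_{n\in N_i}g_{in}+\xi_i\Big),\qquad\|\xi_i\|_\infty\le\tau.$$

With $n_0=1$ and no errors, this is the selection and aggregation rule of [1]. Our upper bounds hold simultaneously for all admissible errors. We use

$$b=10\log m,\qquad w_i^0\sim\mathcal N(0,\sigma_0^2I)\text{ independently},\qquad \sigma_0=m^{-25}/d,\qquad\tau=m^{-40}/d. \tag{2}$$

Put $a=\sigma'(-b)=1/(1+m^{10})$. We specify a learning rate through the *effective step* $\lambda=\eta a(1-1/C)$. All these quantities are polynomial, and we have not optimized the exponents.

The tolerance also accounts for finite data. In the rounds analyzed below, each activation and each gradient entry has variance at most $K$. By Chebyshev's inequality and a union bound, fresh batches of $\mathrm{poly}(N,m,d)$ samples in steps 1 and 3 keep all errors below $\tau$ with high probability.

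## 6 THEORETICAL ANALYSIS

We first show that dedicated neurons give an accurate global model. We then show that FedDSE produces them.

### 6.1 Dedicated neurons give correct predictions

Let $\chi_{ij}=1$ if $o_i=y_j$, and $\chi_{ij}=-1/(C-1)$ otherwise. In a given round, the *share* of cluster $j$ in neuron $i$ is

$$\bar\pi_{ij}=\frac1{|N_i|}\sum_{n\in N_i}\pi_{nj}.$$

We set $\bar\pi_{ij}=0$ if the neuron is not updated. Thus $\sum_j\bar\pi_{ij}\le1$.

**Lemma 1.** *Under Assumption 1 and (2), suppose a round starts with $\max_i\|w_i\|\le\omega\le m^{-19}$. Then:*

*(a) The value that client $n$ computes for neuron $i$ is $\sigma(-b)+a\langle w_i,\bar u_n\rangle+O(m\omega^2+\tau)$.*

*(b) The round adds $\lambda\big(\sum_j\chi_{ij}\bar\pi_{ij}u_j+e_i\big)$ to $w_i$, where $\|e_i\|=O(m^{-8})$.*

Call neuron $i$ *dedicated* to cluster $j$ if it is updated, $o_i=y_j$, and every client in $N_i$ holds $j$.

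**Lemma 2.** *In the setting of Lemma 1, suppose that $\lambda\in[4sb,5sb]$ and that every cluster has a dedicated neuron. After the round, the global model has error at most $\varepsilon_j+1/K$ on every cluster $j$.*

Both proofs are in Appendix B.1. Lemma 2 needs no condition on the other neurons. Whichever clients train them, they stay below their threshold on clean samples of other classes.

### 6.2 FedDSE resolves the competition

A model of polynomial width needs no assumption on how the clients overlap.

**Theorem 3.** *There is a constant $c_1$ such that the following holds. Suppose that Assumption 1 holds, that $\mu\le\rho$, and that every cluster is held by some client in the cohort. Let $k\ge c_1\log(NK)$ and $m\ge K^{c_1}k$. Run one round with (2), $n_0=1$ and $\lambda\in[4sb,5sb]$. With high probability, the global model has error at most $\varepsilon_j+1/K$ on every cluster $j$.*

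The proof is in Appendix B.2. It allows $K$ to be much larger than $d$, but it uses enough neurons to separate the different kinds of client at initialization. There may be $\binom Ks$ kinds, so at nearly linear width they must share neurons. Our main theorem treats this regime.

**Assumption 2.** *Each client holds exactly $s$ clusters in equal shares. For a uniformly random client $n$ of each cohort, and all $j\ne l$,*

$$\frac1{\kappa K}\le\Pr(j\in S_n)\le\frac\kappa K,\qquad\Pr(j,l\in S_n)\le\frac\kappa{K^2}.$$

**Theorem 4.** *There are constants $c_2$ and $L$ such that the following holds. Suppose that Assumptions 1 and 2 hold and that $\mu\le\kappa/K$. Let $c_2\log K\le k\le K$ and $m=LKk$. Run two rounds with (2), $n_0\le\lceil N/K^2\rceil$, and effective steps $\lambda_1=m^{-20}$ and $\lambda_2\in[4sb,5sb]$. With high probability:*

- *For every cluster $j$, some neuron of class $y_j$ is selected in the second round by exactly the clients that hold $j$.*
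- *The global model has error at most $\varepsilon_j+1/K$ on every cluster $j$.*

The proof is in Appendix B.3. In the first round, a client ranks neurons by a sum of $s$ nearly independent Gaussian coordinates. No single cluster dominates this sum, so unrelated clients select the same neuron. However, the resulting share $\bar\pi_{ij}$ is roughly exponential in the neuron's initial coordinate along $u_j$. The shares therefore have heavy tails, and a large sum of shares is typically dominated by one term. In the second round a single cluster then decides which clients select the neuron.

**Corollary 5.** *Consider the instances of Theorem 1, with clients drawn as in Section 4.2, $N\ge K^3$ and $n_0=\lceil N/K^2\rceil$. With the parameters of Theorem 4, $k=O(\log K)$ and $m=O(K\log K)$, FedDSE reaches pooled error $O(1/K)$ in two rounds with high probability, for all admissible errors. With the same $\tau$ and $n_0$, and $N\ge K^2dG^2/\tau^2$, every polynomially bounded predetermined scheme, including full-model training, fails as in Proposition 2.*

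*Proof.* By Chernoff's bound, both cohorts satisfy Assumption 2 with high probability once $\kappa\ge2s^2$. Apply Theorem 4 and Proposition 2. ∎

## 7 CONCLUSION

On clustered data, extraction by activation creates the neuron specialization that motivates it. With logarithmic sub-models and a nearly linear global model, it solves in two rounds a problem that is superpolynomially hard for statistical queries to the pooled data. The full model is therefore not always the benchmark for an extraction rule.

The results have limits. The upper bounds use a constant number of clusters per client, softplus units, fixed biases and output weights, and a prescribed schedule that stops after one or two rounds. The polynomial factors are large, and we report no experiments. The lower bound allows adversarial errors within the tolerance. It does not apply to several local steps or to a server that reads individual updates, since both can also use the grouping of examples into clients.

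## A PROOFS OF THE LOWER BOUND

### A.1 Hiding a spike from low moments

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and let $H_t$ be its orthonormal Hermite polynomials. Put

$$W=2\sqrt{\log K},\qquad R_0=20sW,\qquad q=\lfloor c_0\log K\rfloor,$$

where the constant $c_0>0$ is so small that $e^{2(R_0+1)\sqrt q}\le K^{1/10}$.

**Lemma 3.** *For each $p\in\{0,K^{-1/2}\}$ there is a probability measure $\nu_p$ with the same first $q$ moments as $\gamma$. It spreads mass $p$ uniformly on $[R_0,R_0+1]$ and puts the remaining mass on $[-W,W]$. Moreover, $d\nu_p/d\gamma\le K^{c_3}$ for a constant $c_3$.*

*Proof.* The recurrence $\sqrt{t+1}\,H_{t+1}=xH_t-\sqrt t\,H_{t-1}$ gives, for $t\le q$,

$$|H_t(x)|\le\prod_{i=1}^q\big(1+|x|/\sqrt i\big)\le e^{2|x|\sqrt q}.$$

Hence $|H_t|\le K^{1/10}$ on $[-R_0-1,R_0+1]$. For $t,t'\le q$, completing the square gives

$$\int_{|x|>W}|H_tH_{t'}|\,d\gamma\le2e^{-W^2/2+4W\sqrt q}\le1/K.$$

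We seek $\nu_p=(1+h)\,\gamma|_{[-W,W]}+p\,\mathrm{Unif}[R_0,R_0+1]$ with $h=\sum_{t=0}^qv_tH_t$. The conditions $\int H_t\,d\nu_p=\int H_t\,d\gamma$ for $0\le t\le q$ form the linear system $(I-E)v=z$, where

$$E_{tt'}=\int_{|x|>W}H_tH_{t'}\,d\gamma,\qquad z_t=\int_{|x|>W}H_t\,d\gamma-p\int_{R_0}^{R_0+1}H_t\,dx.$$

Each row of $E$ has absolute sum at most $(q+1)/K\le1/2$, and $\|z\|_\infty\le2K^{-2/5}$. So the system has a solution with $\|v\|_\infty\le4K^{-2/5}$. On $[-W,W]$ this gives $|h|\le4(q+1)K^{-3/10}\le1$. Thus $\nu_p$ is nonnegative, and the condition for $t=0$ gives it mass one. Its density with respect to $\gamma$ is at most $2+\sqrt{2\pi}\,e^{(R_0+1)^2/2}\le K^{c_3}$. ∎

### A.2 The instances

Split $[K]$ into two classes $J_1,J_2$ of size $K'=K/2$. Generate $(y,\zeta,j)$ as follows.

1. Draw $y$ uniformly from $\{1,2\}$.
2. Draw $\zeta\in\mathbb R^K$ with independent coordinates, of law $\nu_{K^{-1/2}}$ on $J_y$ and $\nu_0$ elsewhere.
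3. Call a coordinate in $[R_0,R_0+1]$ a *spike*. Let $j$ be the position of a uniformly random spike. If there is none, let $j$ be uniform in $J_y$.

By symmetry $j$ is uniform in $[K]$. The probability of no spike is at most $e^{-\sqrt K/2}$, also after conditioning on $j$. Hence

$$R_1:=\mathbb E[\zeta_j\mid j]=R_0+\tfrac12+o(1).$$

The quantity $\mathbb E[\sum_{l\in J_y}\zeta_l\mid j]$ does not depend on $j$, so it is zero. Coordinates outside $J_y$ have conditional mean zero. By symmetry within $J_y\setminus\{j\}$, it follows that $\mathbb E[\zeta\mid j]=R\,v_j$, where

$$v_j=\frac{e_j-\mathbf 1_{J_y}/K'}{\sqrt{1-1/K'}},\qquad R=\frac{R_1}{\sqrt{1-1/K'}}.$$

The $v_j$ are unit vectors whose pairwise inner products are $0$ or $-1/(K'-1)$.

For $V\in\mathbb R^{d\times K}$ with orthonormal columns, put $x=(V\zeta+g)/R$, where $g\sim\mathcal N(0,I-VV^\top)$ is independent. Let $\mathbb D_j$ be the law of $x$ given $j$. Its mean is $u_j=Vv_j$, so $\mu\le3/K$. The pooled second moment matrix is $I/R^2$, and each cluster has weight $1/K$. This gives Assumption 1.

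For $l\in J_c$ we have $\langle u_l,x\rangle=(\zeta_l-\bar\zeta_c)/R_1$, where $\bar\zeta_c$ is the average of $\zeta$ over $J_c$. By Chebyshev's inequality, with probability $1-O(1/K)$ there is a spike and both averages lie in $[-1,1]$. In that case (1) holds, because $(R_0-1)/R_1\ge\frac12$ and $(W+1)/R_1\le\rho$. Therefore $\frac1K\sum_j\varepsilon_j=O(1/K)$.

### A.3 Proof of Theorem 1

We follow the correlation argument of [17, 18]. Let $V,V'$ be independent and uniformly distributed. Each entry of $V^\top V'$ exceeds $d^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt d/2}$. A union bound gives a family of at least $e^{\sqrt d/5}$ matrices in which any two distinct members satisfy

$$\|V^\top V'\|_{\rm op}\le Kd^{-1/4}\le\delta:=d^{-1/8}.$$

Under the *null* distribution, $y$ is uniform and independent of $\tilde x=Rx\sim\mathcal N(0,I)$. Write $\mathbb E_0$ for its expectation. The pooled distribution of instance $V$ has density $\Lambda_V=\Lambda_y(V^\top\tilde x)$ with respect to the null. Here $\Lambda_y$ is the product of the $K$ densities $d\nu_p/d\gamma$ used for class $y$. In particular, $\mathbb E_0\Lambda_V^2\le K^{c_3K}$.

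Let $T_{y,t}$ be the symmetric tensor of the degree-$t$ Hermite part of $\Lambda_y$, normalized to have the same norm as that part. Given $y$, the inner product of $\Lambda_V$ and $\Lambda_{V'}$ is $\sum_t\langle T_{y,t},(V^\top V')^{\otimes t}T_{y,t}\rangle$. For $V\ne V'$ this is at most

$$\sum_t\delta^t\|T_{y,t}\|^2\le\big(1+\delta^{q+1}K^{c_3}\big)^K\le1+d^{-q/10}.$$

Indeed, the sum on the left factors over the coordinates. By Lemma 3, each coordinate density has no Hermite terms of degrees $1,\dots,q$ and has squared norm at most $K^{c_3}$.

Put $\tau_*^2=2d^{-q/10}$ and fix a query $\phi$. Suppose that $n$ members of the family satisfy $\mathbb E_0[\phi(\Lambda_V-1)]>\tau_*$. Summing over them and applying the Cauchy–Schwarz inequality gives

$$n^2\tau_*^2\le\mathbb E_0\Big(\sum_V(\Lambda_V-1)\Big)^2\le nK^{c_3K}+n^2d^{-q/10}.$$

Hence $n\le K^{c_3K}d^{q/10}\le\exp(d^{1/4})$. The same bound holds for $-\phi$.

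Fix the algorithm's random bits and answer every query with its null expectation. The queries and the output classifier then do not depend on $V$. Treat the classifier's error indicator as one more query; its null expectation is $\frac12$. The fraction of the family for which some query differs from its null expectation by more than $\tau_*$ is at most

$$4\exp\big(2d^{1/4}-\sqrt d/5\big)=o(1).$$

For every other member the answers are valid, and the error is at least $\frac12-\tau_*$. Finally, $\tau_*\le d^{-c\log K}$ for a small constant $c$. ∎

### A.4 Proof of Proposition 2

Fix a round and a parameter, and condition on the past. The clients' average gradient is an average of at least $n_0$ independent variables in $[-G,G]$. The masks do not depend on the clients' data. Its mean is therefore the pooled expectation of $G\phi$, where $G\phi$ is the per-example gradient entry averaged over the relevant masks.

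By Hoeffding's inequality, the average is within $\tau/2$ of this mean except with probability $2e^{-d/8}$. A union bound covers all rounds and parameters. Since $Gd^{-c\log K}\le\tau/2$ for large $K$, the answers from Appendix A.3, multiplied by $G$, are admissible observations. The claim follows from Theorem 1. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 General lemmas

**Proof of Lemma 1.** We have $0<\sigma'<1$ and $0<\sigma''\le\frac14$. Part (a) follows from Taylor's theorem and $\mathbb E\langle w_i,x\rangle^2\le K\omega^2$.

For (b), let $P_c(x)$ be the softmax output of the sub-model of client $n$. Then

$$-g_{in}=\mathbb E_n\big[(\mathbf 1\{y=o_i\}-P_{o_i}(x))\,\sigma'(\langle w_i,x\rangle-b)\,x\big].$$

The partial derivatives of the softmax are at most one in absolute value, so

$$|P_c(x)-1/C|\le\sum_lh_l(x)\le\sum_l\big(m^{-10}+|\langle w_l,x\rangle|\big).$$

The right side has $L^2$ norm at most $2m^{-9}$. Hence the scalar factor in $-g_{in}$ differs from $a(\mathbf 1\{y=o_i\}-1/C)$ by at most $\sqrt K\omega+2am^{-9}$ in $L^2$. By the Cauchy–Schwarz inequality and Assumption 1,

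$$\Big\|g_{in}+a(1-1/C)\sum_j\chi_{ij}\pi_{nj}u_j\Big\|\le\sqrt K\big(\sqrt K\omega+2am^{-9}\big)\le3m^{-18}.$$

Average over $N_i$, use $\|\xi_i\|\le\sqrt d\,\tau\le m^{-40}$, and divide by $a(1-1/C)$. ∎

**Proof of Lemma 2.** By Lemma 1, the new weights are

$$w_i=\lambda\sum_l\chi_{il}\bar\pi_{il}u_l+e_i',\qquad\|e_i'\|\le m^{-7}.$$

Let $x\sim\mathbb D_j$ be a test sample. By Markov's inequality, except with probability $\varepsilon_j+1/K$ it is clean and $|\langle e_i',x\rangle|\le1$ for all $i$. Note that $\lambda\rho\in[0.4b,0.5b]$.

If $o_i\ne y_j$, then (1) gives $\chi_{il}\langle u_l,x\rangle\le\rho$ for every $l$. Thus $\langle w_i,x\rangle\le\lambda\rho+1\le0.6b$, and every wrong logit is at most $me^{-0.4b}=m^{-3}$.

If $i$ is dedicated to $j$, then $\bar\pi_{ij}\ge1/s$, and (1) gives $\chi_{il}\langle u_l,x\rangle\ge-\rho$ for every $l$. Thus

$$\langle w_i,x\rangle\ge\lambda\big(\tfrac1{2s}-\rho\big)-1=4\lambda\rho-1\ge1.5b.$$

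All activations are positive, so the correct logit is at least $b/2$. ∎

**The first selection.** By Markov's inequality, with probability at least $1-1/m$ all initial weights have norm at most $\sigma_0m\sqrt d\le m^{-24}$. We work on this event. Apply Lemma 1(a) with $\omega=\sigma_0m\sqrt d$ and divide by $a\sigma_0$. In the first round, client $n$ therefore ranks the neurons by

$$\langle w_i^0,\bar u_n\rangle/\sigma_0+O(m^{-5}). \tag{3}$$

Let $Q$ be the upper tail function of the standard Gaussian. Put $r=k/m$ and define $\theta$ by $Q(\theta)=r$. In both theorems $r\to0$, so $\theta^2=(2+o(1))\log(1/r)$. We use the standard limit

$$Q(x+t/x)/Q(x)\to e^{-t}\qquad(x\to\infty,\ t\text{ fixed}). \tag{4}$$

Put $B=2+\log(4\kappa)$.

**Lemma 4.** *Suppose that a client ranks the neurons by $X_i+e_i$, where the $X_i$ are independent standard Gaussians. With probability $1-e^{-\Omega(k)}$, the following holds for all errors $|e_i|\le1/\theta$ and all capacities in $[k,\kappa k]$. Every neuron with $X_i\ge\theta+B/\theta$ is selected, and no neuron with $X_i<\theta-B/\theta$ is selected.*

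*Proof.* By (4), the number of $X_i\ge\theta+(B-2)/\theta$ has mean at most $k/3$. The number of $X_i\ge\theta-(B-2)/\theta$ has mean at least $3\kappa k$. By Chernoff's bound, with probability $1-e^{-\Omega(k)}$ the first number is below $k$ and the second is at least $\kappa k$.

A neuron with $X_i\ge\theta+B/\theta$ belongs to the first group and can be tied or beaten only by members of that group. A neuron with $X_i<\theta-B/\theta$ is beaten by every member of the second group. ∎

### B.2 Proof of Theorem 3

Here the initial neurons act like the Gaussian filters of near neighbor search [20].

Since $\mu\le1/(10s)$, the Gram matrix of any $2s$ centers has least eigenvalue at least $0.8$. Hence $\sqrt{0.8/s}\le\|\bar u_n\|\le1$. Put

$$v_n=\bar u_n/\|\bar u_n\|,\qquad X_{in}=\langle w_i^0,v_n\rangle/\sigma_0.$$

By (3) and a union bound, with high probability the conclusion of Lemma 4 holds for all $N$ clients.

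Fix a cluster $j$ and a client $n$ that holds it. For a set $S$ of $s$ clusters with $j\notin S$, let $\Pi_S$ be the projection onto the span of their centers. The squared distance from $v_n$ to this span is at least $0.8\pi_{nj}^2\ge0.8/s^2$. Thus $\|\Pi_Sv_n\|\le1-\delta$, where $\delta=0.4/s^2$.

Write $w_i^0/\sigma_0=X_{in}v_n+w_i^\perp$. Call neuron $i$ *good* if

- $o_i=y_j$;
- $X_{in}\in[\theta+B/\theta,\ \theta+(B+1)/\theta]$;
- $\|\Pi_Sw_i^\perp\|\le\delta\theta/2$ for all such sets $S$.

These three events are independent. The first has probability $1/C$, and the second has probability $\Omega(r)$ by (4). By the tail bound for a chi-squared variable with $s$ degrees of freedom, the third fails with probability at most $K^s2^{s/2}e^{-\delta^2\theta^2/16}$. This is $o(1)$ when $c_1>8s/\delta^2$.

The neurons are independent, so a good one exists with probability $1-e^{-\Omega(k)}$. For large $c_1$, with high probability this holds for every $j$.

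Client $n$ selects a good neuron $i$. If client $n'$ does not hold $j$, then $v_{n'}$ lies in the range of some $\Pi_S$. Therefore

$$X_{in'}\le(1-\delta)(\theta+o(1))+\delta\theta/2<\theta-B/\theta,$$

and $n'$ does not select $i$. So $i$ is dedicated to $j$, and Lemma 2 applies. ∎

### B.3 Proof of Theorem 4

Now $r=1/(LK)$ and $\theta^2=(2+o(1))\log K$. We use two inequalities for independent random variables, where each function or event indexed by $n$ depends only on the variables in a set $U_n$.

- **Finner's inequality [21].** Let $F_n\ge0$ and $\alpha_n\ge0$, with $\sum_{n:\,l\in U_n}\alpha_n\le1$ for every $l$. Then $\mathbb E\prod_nF_n^{\alpha_n}\le\prod_n(\mathbb EF_n)^{\alpha_n}$. We use it to obtain a tail bound of the kind in [22].
- **Janson's inequality for increasing events [23].** Let $I_n$ be indicators of increasing events. Put $Y=\sum_nI_n$ and $\bar\Delta=\sum\mathbb EI_nI_{n'}$, summed over ordered pairs with $U_n\cap U_{n'}\ne\emptyset$, including $n=n'$. Then $\Pr(Y\le\mathbb EY/2)\le\exp\big(-(\mathbb EY)^2/(8\bar\Delta)\big)$.

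**Step 1: independent coordinates.** Let $\Gamma$ be the Gram matrix of the centers. Enlarging the probability space if necessary, write

$$\big(\langle w_i^0,u_j\rangle/\sigma_0\big)_{j\le K}=\Gamma^{1/2}G_i,$$

where all $G_{ij}$ are independent standard Gaussians. Since $(\Gamma^{1/2}-I)^2\preceq(\Gamma-I)^2$, each entry of $(\Gamma^{1/2}-I)G_i$ has variance at most $\kappa^2/K$. With high probability, all these entries are at most $K^{-1/3}$ in absolute value.

By (3), client $n$ then ranks the neurons by $X_{in}+O(K^{-1/3})$, where

$$X_{in}=\frac1{\sqrt s}\sum_{j\in S_n}G_{ij}.$$

There are at most $K^s$ distinct sets $S_n$. For large $c_2$, with high probability the conclusion of Lemma 4 holds for all of them.

Define the events $E_{in}^\pm=\{X_{in}\ge\theta\mp B/\theta\}$. Let $A_i^\pm$ be the fraction of the first cohort for which $E_{in}^\pm$ holds. Let $A_{ij}^\pm$ be the same fraction among the clients that hold $j$. These quantities depend only on the row $G_i$. By Lemma 4 and Assumption 2, the first-round shares of an updated neuron satisfy

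$$\frac1{s\kappa K}\cdot\frac{A_{ij}^-}{A_i^+}\ \le\ \bar\pi_{ij}\ \le\ \frac\kappa{sK}\cdot\frac{A_{ij}^+}{A_i^-}. \tag{5}$$

**Step 2: the shares after the first round.** Define

$$\alpha=\frac1{\sqrt s+1},\qquad\beta=\frac{\sqrt s-1}{\sqrt{s-1}}\in(0,1),\qquad p_*=Q(\beta\theta)=K^{-\beta^2+o(1)}.$$

Put $Z_{ij}=(sKr/p_*)\,\bar\pi_{ij}$, and define the *level* $t_{ij}$ by $G_{ij}=\theta+t_{ij}/\theta$. Call row $i$ *light for $j$* if at most a fraction $8e^Br$ of the cohort satisfies both $j\notin S_n$ and $E_{in}^+$. This event does not depend on $G_{ij}$.

**Lemma 5.** *Let $M=27\kappa e^{2B}$ and fix $t\in\mathbb R$. With high probability, every neuron is updated in the first round, and for all $i,j$:*

*(a) If $t_{ij}\le t$, then $Z_{ij}\le Me^{\alpha t}$.*

*(b) If $t_{ij}\in[t,t+1]$ and row $i$ is light for $j$, then $Z_{ij}\ge e^{\alpha t}/M$.*

*Proof.* We first bound $A_i^-$ from below. By (4), its mean is $(1+o(1))e^{-B}r$. By Assumption 2, at most a fraction $s\kappa/K$ of the ordered pairs of clients share a cluster. At most a fraction $s^2\kappa/K^2$ share two or more.

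If $n$ and $n'$ share exactly one cluster, then $X_{in}+X_{in'}$ has variance $2+2/s\le3$. Hence

$$\Pr(E_{in}^-\cap E_{in'}^-)\le e^{-2\theta^2/3}=K^{-4/3+o(1)}.$$

For any pair, this probability is at most $r$. In Janson's inequality we therefore have $\bar\Delta\le N^2K^{-7/3+o(1)}$ and $(\mathbb EY)^2=N^2K^{-2+o(1)}$. The failure probability is at most $\exp(-K^{1/3-o(1)})$. Since $m\le LK^2$, with high probability

$$A_i^-\ge e^{-B}r/3\quad\text{for all }i. \tag{6}$$

In particular, every neuron is selected by more than $N/K^2$ clients and is updated.

Next fix $i,j$ and condition on $G_{ij}=g$. Then $A_{ij}^\pm$ is an average of indicators, each with mean

$$p^\pm(g)=Q\left(\frac{\sqrt s\,(\theta\mp B/\theta)-g}{\sqrt{s-1}}\right).$$

Put $D=K/\kappa^2$. By Assumption 2, each other coordinate $G_{il}$ affects at most a fraction $1/D$ of these indicators. Apply Finner's inequality with equal exponents that sum to $D$. For every real $v$, it gives

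$$\mathbb E\exp(vDA_{ij}^\pm)\le\big(1+p^\pm(g)(e^v-1)\big)^D\le\exp\big(Dp^\pm(g)(e^v-1)\big).$$

Take $v=\pm1$ and $z=(\log K)^2/K$. By Markov's inequality, each of the bounds

$$A_{ij}^+\le2p^+(G_{ij})+z,\qquad A_{ij}^-\ge\tfrac12p^-(G_{ij})-z \tag{7}$$

fails with probability at most $e^{-Dz}$. With high probability, both hold for all $i,j$.

By (4) with $x=\beta\theta$,

$$p^\pm(\theta+t/\theta)/p_*\to e^{\alpha(t\pm\sqrt sB)}.$$

The functions $p^\pm$ are increasing, $\alpha\sqrt s<1$, and $z=o(p_*)$. So (7) gives

$$t_{ij}\le t\ \Rightarrow\ A_{ij}^+\le3e^{B+\alpha t}p_*,\qquad t_{ij}\ge t\ \Rightarrow\ A_{ij}^-\ge\tfrac13e^{-B+\alpha t}p_*. \tag{8}$$

Part (a) follows from (5), (6) and (8). Under the hypothesis of (b), apply the first bound in (8) at $t+1$ to get

$$A_i^+\le8e^Br+\frac\kappa KA_{ij}^+=8e^Br+O(p_*/K)\le9e^Br.$$

Part (b) now follows from (5) and (8). ∎

**Step 3: counting specialists.** Choose a constant $\Delta>0$ with $sMe^{-\alpha\Delta}\le1/(4M)$. Define

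$$t_1=-\log(8C\kappa),\qquad t_0=t_1-\Delta,\qquad t_2=\log(4s),\qquad t_3=t_2+\Delta.$$

None of these depends on $L$, so we may set $L=\lceil4e^{-t_0}\rceil$. Call neuron $i$ a *$(j,t)$-specialist* if

- $o_i=y_j$;
- $t_{ij}\in[t,t+1]$;
- row $i$ is light for $j$, and $t_{il}<t_0$ for every $l\ne j$.

These three events are independent. The first has probability $1/C$. By (4), the second has probability at least $e^{-t}r/2$. By Markov's inequality, the row fails to be light with probability at most $1/7$. Some other level reaches $t_0$ with probability at most $(1+o(1))Kre^{-t_0}\le1/3$. So the third event has probability at least $1/2$.

The rows are independent. The number of $(j,t)$-specialists is therefore binomial, with mean at least $ke^{-t}/(4C)$. The number of neurons with $t_{ij}\ge t_2$ is binomial, with mean at most $k/(3s)$. For large $c_2$, Chernoff's bound and a union bound show that, with high probability, every cluster $j$ has

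1. at least $\kappa k$ neurons that are $(j,t_1)$-specialists;
2. fewer than $k/s$ neurons with $t_{ij}\ge t_2$;
3. at least one $(j,t_3)$-specialist.

**Step 4: the second selection.** By Lemma 1(b), the weights after the first round are

$$w_i=\lambda_1\Big(\sum_l\chi_{il}\bar\pi_{il}u_l+e_i\Big),\qquad\|e_i\|=O(m^{-4}),$$

where $e_i$ now includes the initialization. In particular $\|w_i\|\le2m^{-20}$, so Lemma 1 applies again. Its error term in (a), divided by $a\lambda_1$, is $O(m^{-9})$. Since $\mu\le\kappa/K$ and $\sum_l\bar\pi_{il}=1$, a client with cluster set $S$ ranks the neurons by $\sum_{l\in S}\chi_{il}\bar\pi_{il}+O(1/K)$. As $Kp_*\to\infty$, this is the same as ranking them by

$$Y_i(S)+o(1),\qquad Y_i(S)=\sum_{l\in S}\chi_{il}Z_{il},$$

with an error that is uniform in $i$ and $S$.

Apply Lemma 5 at the four levels $t_0,\dots,t_3$. For $t\in\{t_1,t_3\}$, the choice of $\Delta$ and the bound $|\chi_{il}|\le1$ give

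$$Y_i(S)\ge\frac{3e^{\alpha t}}{4M}\quad\text{if $i$ is an $(l,t)$-specialist for some }l\in S, \tag{9}$$

$$Y_i(S)\le\frac{e^{\alpha t}}{4M}\quad\text{if }t_{il}<t-\Delta\text{ for all }l\in S. \tag{10}$$

Fix a cluster $j$ and a $(j,t_3)$-specialist $i$.

Suppose $j\in S$. By (9) and (10) with $t=t_3$, a neuron can tie or beat $i$ only if it has level at least $t_2$ on some cluster of $S$. There are fewer than $k$ such neurons, including $i$. So the client selects $i$.

Suppose $j\notin S$. All levels of $i$ on $S$ are below $t_0=t_1-\Delta$. Take any $l\in S$. By (9) and (10) with $t=t_1$, every $(l,t_1)$-specialist beats $i$, and there are at least $\kappa k$ of them. So the client does not select $i$.

Thus $N_i$ is exactly the set of clients that hold $j$. This set has at least $N/(\kappa K)$ members, so $i$ is updated and is dedicated to $j$. Lemma 2, applied to the second round, gives the error bound. ∎
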